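\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{formal}{Formal Theorem}
\renewcommand{\theformal}{\Alph{formal}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
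\DeclareMathOperator{\supp}{supp}

\title{The hierarchy of time scales of gradient descent\\ with noise injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a manifold of global minimizers, gradient descent with injected noise keeps moving slowly. Shalova, Schlichting and Peletier identified this motion on two time scales. We extend their theorems to arbitrary polynomial time scales. For a smooth loss, and noise whose moments expand in powers of the step size $\alpha$, we prove a dichotomy. Either the iterates do not move along the manifold during $\alpha^{-N}$ steps for any $N$, or they converge on a unique scale $\alpha^{-s}$ to a non-trivial flow or diffusion. A recursion determines the exponent and the generator, and $s$ can be arbitrarily large. The dichotomy repeats whenever the limit settles on a smaller non-degenerate manifold or equilibrates on compact fibres.

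We compute the phase that follows the known regularizing gradient flow. For label noise it is a diffusion on the scale $\alpha^{-3}$, driven by the Lie brackets of the gradients of the residuals. For matrix factorization with label noise we determine the limit on every polynomial time scale.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Noise injection and its time scales}

Let $L:\R^m\to[0,\infty)$ be a loss whose zeros form a manifold $\Gamma$, as is typical of overparameterized models. Shalova, Schlichting and Peletier~\cite{SSP} study the iteration
\begin{equation}\label{eq:NGD}
w_{k+1}=w_k-\alpha\nabla_w\hat L(w_k,\eta_k),\qquad \hat L(w,0)=L(w),
\end{equation}
with independent centred noise of variance $\sigma^2$. Dropout, label noise and minibatching all have this form. The iterates approach $\Gamma$ in about $1/\alpha$ steps. The main theorem of~\cite{SSP} says that, as $\alpha,\sigma\to0$, on the scale of $1/(\alpha\sigma^2)$ steps they follow the gradient flow on $\Gamma$ of
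\[
\Reg=\tfrac12\Delta_\eta\hat L(\cdot,0).
\]
For a class of noises with constant $\Reg$, a second theorem gives a diffusion on the scale $1/(\alpha^2\sigma^2)$.

Two questions remain. First, both limits can be trivial. Do the iterates then move later, and how? Second, the flow of $\Reg$ comes to rest, and the minimizers of $\Reg$ on $\Gamma$ often form a manifold again. What happens there?

These questions cannot be answered by applying a limit theorem twice. Such a theorem allows an error $o(1)$ per unit of rescaled time. The next phase lasts a diverging number of these units, and its motion is hidden in that error.

\subsection{The first phase on the zero-loss set}

Let $\cA_0$ be the Taylor series in $\alpha$ of the operator $f\mapsto\E[f(w_1)\mid w_0=\cdot\,]-f$. Let $\Phi$ send a point to the limit of the gradient flow of $L$. A function $f\circ\Phi$ is insensitive to the fast motion towards $\Gamma$, but only to leading order. We correct it to all orders, to a series $\cE f$ with
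\begin{equation}\label{eq:intro}
\cA_0\cE f=\cE\cA_1f,
\end{equation}
where $\cA_1$ is a series of operators on $\Gamma$. The first non-zero term of $\cA_1$ describes the motion, however late it appears.

\begin{formal}[First phase]
Let the data be smooth, and let the noise be either unbiased with a fixed law or of a size that is a power of $\alpha$. Exactly one of the following holds.
\begin{enumerate}
\item For every $N$, the displacement along $\Gamma$ during $\alpha^{-N}$ steps tends to zero.
\item There are $s>1$ and a non-zero diffusion operator $\cG$ on $\Gamma$, possibly of first order, such that $w_{\lfloor t/\alpha^s\rfloor}$ converges for $t>0$ to the process generated by $\cG$.
\end{enumerate}
\end{formal}

No particular dependence of $\hat L$ on $\eta$ is assumed. Every integer $s\ge4$ occurs already for losses that are linear in $\eta$ (Proposition~\ref{prop:late}).

\subsection{The later phases}

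Because~\eqref{eq:intro} holds to all orders, the construction can be applied again to $\cA_1$.

\begin{formal}[Later phases]
Suppose that the limit in some phase is a flow with a normally attracting manifold of equilibria $M'$, or an elliptic diffusion along the compact fibres of a map onto a manifold $M'$. Then the same dichotomy holds on $M'$, with a strictly longer time scale. This can be repeated any number of times.
\end{formal}

Theorem~\ref{th:main} is the precise form of both statements.

\begin{example}[After the regularizing flow]
On a non-degenerate manifold of minimizers of $\Reg$ two effects compete. One is the gradient flow of a second regularizer, at rate $\alpha\sigma^4$. The other comes from the fluctuations of the gradient, at rate $\alpha^2\sigma^2$. The ratio $\alpha/\sigma^2$, which is invisible in the first phase, decides between them (Proposition~\ref{prop:second}).
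\end{example}

\begin{example}[Matrix factorization]
Fit an invertible matrix by a product $AB^\top$, with label noise. The fit takes $\alpha^{-1}$ steps, and the factors become balanced in $\alpha^{-2}$ steps. On the scale $\alpha^{-3}$ they perform an explicit rotational Brownian motion inside their common row space. That space then stays fixed on every polynomial scale (Proposition~\ref{prop:MF}).
\end{example}

\subsection{Contributions}

\begin{enumerate}
\item We identify the first motion on $\Gamma$ on whichever polynomial scale it occurs, under the geometric assumption of~\cite{SSP}. We identify each later phase whenever the preceding ones settle (Theorem~\ref{th:main}).
\item If the flows end on an orbit of a compact symmetry group, we show that finitely many phases account for all polynomial time scales, with no further hypothesis (Theorem~\ref{th:complete}).
\item We compute the generator of the second phase for small noise, and its covariance for label noise (Section~\ref{sec:examples}).
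\end{enumerate}
The price is that we use infinitely many derivatives and moments, and tie the noise size to a power of $\alpha$. On their own two scales the theorems of~\cite{SSP} need less.

\section{Related Work}

\paragraph{Motion along a manifold of minimizers.}
Katzenberger~\cite{Ka} proved the basic limit theorem for processes forced onto a manifold. Li, Wang and Arora~\cite{LWA} applied it to stochastic gradient descent, after earlier work on label noise~\cite{BGVV,DML}, and~\cite{SSP} extended this to~\eqref{eq:NGD}. There are versions for momentum~\cite{CCG,WM}, for local SGD with error bounds~\cite{GLHA}, and for Adam~\cite{ZWLL}. To our knowledge, these results concern the leading slow motion on $\Gamma$ and not the phases after it. Berthier~\cite{Be} gives a formal multiple-scale analysis at the edge of stability, where the additional scales are faster than the motion along $\Gamma$.

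\paragraph{Drift among the flattest minimizers.}
MacDonald and Vidal~\cite{MV} show that the flattest minimizers in matrix factorization form a non-degenerate manifold, and study deterministic large steps near it. Ratzon, Derdikman and Barak~\cite{RDB} observe numerically that an undirected drift follows the regularization phase. Pashakhanloo and Koulakov~\cite{PK} derive a rotational diffusion for a two-layer linear network by a small-fluctuation approximation. Propositions~\ref{prop:label} and~\ref{prop:MF} are limit theorems for this phenomenon.

\paragraph{Hierarchies of time scales.}
The recursion in Lemma~\ref{lem:intertwine} is Bloch's equation from degenerate perturbation theory~\cite{Bl}, and its iteration is Kato's reduction process~\cite{Kato}. Hierarchies of this kind are known for finite Markov chains~\cite{CWSC} and for ordinary differential equations~\cite{LRW}. Corrected test functions are a classical tool in martingale problems~\cite{PSV}. The additional difficulty here is to keep the iterates near each intermediate manifold for arbitrary polynomial times, although the force that holds them there is itself only a term of a formal series. We do this with nested cut-off functions, in the manner of bootstrap arguments for partial differential equations.

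\section{Notation and Preliminaries}

\subsection{Notation}

Manifolds are smooth and have no boundary, and submanifolds are embedded. We write $\Phi^*f=f\circ\Phi$, identify vector fields with first-order operators, and denote full contraction of tensors by a colon. A \emph{diffusion operator} has the form $b\cdot\nabla+\frac12a:\nabla^2$ in charts, with smooth coefficients and positive semidefinite \emph{covariance} $a$.

A \emph{series} is a formal sum $\sum_{s\ge0}\alpha^sc_s$ with real exponents, such that for each $N$ only finitely many $c_s$ with $s\le N$ are non-zero. The coefficients are functions or linear operators. The \emph{order} is the least $s$ with $c_s\ne0$, and it is $\infty$ for the zero series. For series, $O(\alpha^s)$ means order at least $s$. The \emph{truncation} at $N$ is the finite sum over $s\le N$. A family of functions has a series as its \emph{expansion} if, for every $N$, it differs from the truncation at $N$ by $O(\alpha^N)$, locally uniformly as $\alpha\to0$.

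Let $p:D\to M$ be smooth. An operator $\cB:C^\infty(M)\to C^\infty(D)$ is \emph{local over $p$} if $\cB f=0$ on $p^{-1}(O)$ whenever $f=0$ on an open set $O$. By means of cut-offs, it then also maps $C^\infty(O)$ to $C^\infty(p^{-1}(O))$. If $p$ is the identity we just say \emph{local}. A series is local if its coefficients are.

\subsection{Problem setting}

The next two assumptions are in force throughout.

\begin{assumption}[Loss]\label{ass:loss}
The loss $L\ge0$ is smooth. The set $\Gamma$ is relatively open in $\{L=0\}$ and is a submanifold of positive codimension. The Hessian $H=\nabla^2L$ satisfies $\ker H(y)=T_y\Gamma$ for $y\in\Gamma$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The $\eta_k$ are i.i.d., with a law that may depend on $\alpha$. For every $l\ge1$ the moment $\mathsf m_l(w)=\E[\nabla_w\hat L(w,\eta)^{\otimes l}]$ exists and has an expansion with smooth coefficients. Moreover $\mathsf m_1\to\nabla L$ as $\alpha\to0$.
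\end{assumption}

\begin{remark}[Admissible noises]\label{rem:noises}
Let $\hat L$ be smooth, with derivatives that grow at most polynomially in $\eta$, locally uniformly in $w$. Let $c,\gamma>0$. By Taylor's formula, Assumption~\ref{ass:noise} holds for:
\begin{enumerate}
\item[(a)] \emph{small noise} $\eta=\sigma\zeta$, where $\sigma^2=c\alpha^\gamma$ and $\zeta$ has a fixed law with all moments;
\item[(b)] \emph{Bernoulli dropout}, with independent coordinates equal to $-1$ with probability $p=c\alpha^\gamma$ and to $p/(1-p)$ otherwise;
\item[(c)] \emph{unbiased noise}, meaning $\mathsf m_1=\nabla L$, with a fixed law that has all moments.
\end{enumerate}
\end{remark}

Inserting the expansions of the moments, we obtain a local series of operators on $\R^m$,
\begin{equation}\label{eq:A0}
\cA_0=\sum_{l\ge1}\frac{(-\alpha)^l}{l!}\,\mathsf m_l:\nabla^l .
\end{equation}
Its order is $s_0=1$ and its leading coefficient is $\cG_0=-\nabla L\cdot\nabla$.

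\subsection{Reductions}

The following definition says what it means for a phase to settle.

\begin{definition}
Let $\cG$ be a local operator on a manifold $M$. A \emph{reduction} of $\cG$ consists of an open set $U\subset M$, a smooth surjection $\Phi$ of $U$ onto a manifold $M'$, a smooth function $V:U\to[0,\infty)$, and linear maps $\Pi:C^\infty(U)\to C^\infty(M')$ and $\cS:C^\infty(U)\to C^\infty(U)$, such that:
\begin{enumerate}
\item[(R1)] $\Pi\Phi^*=I$, \ $\Pi\cS=0$, \ $\cG\Phi^*=0$, \ and \ $\cG\cS=\Phi^*\Pi-I$.
\item[(R2)] If $O\subset M'$ is open and $g=0$ on $\Phi^{-1}(O)$, then $\Pi g=0$ on $O$ and $\cS g=0$ on $\Phi^{-1}(O)$.
\item[(R3)] The map $(\Phi,V):U\to M'\times[0,\infty)$ is proper, $\cG V<0$ wherever $V>0$, and $\cG(\chi\circ V)=\chi'(V)\,\cG V$ for all smooth $\chi$.
\end{enumerate}
\end{definition}

Thus $\Phi$ records what the phase conserves, $\Pi$ averages over its final state, $\cS$ solves the Poisson equation, and $V$ is a Lyapunov function. The two basic cases are verified in Appendix~\ref{app}.

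\begin{proposition}\label{prop:reductions}
\begin{enumerate}
\item[(A)] \emph{Attracting reductions.} Let $\cG$ be a vector field with flow $\phi_t$. Let $M'$ be a submanifold of zeros, at each of which the linearization has $\operatorname{codim}M'$ eigenvalues with negative real part. Let $U$ be the set of points for which $\Phi=\lim_{t\to\infty}\phi_t$ exists and lies in $M'$. Then $U$ is open, and $\phi_t\to\Phi$ exponentially fast with all derivatives, locally uniformly. There is a reduction with $\{V=0\}=M'$ and
\begin{equation}\label{eq:S}
\Pi g=g|_{M'},\qquad \cS g=\int_0^\infty(g\circ\phi_t-g\circ\Phi)\,dt .
\end{equation}
\item[(B)] \emph{Averaging reductions.} Let $\Phi:U\to M'$ be a proper surjective submersion with connected fibres. Let $\cG$ be a diffusion operator with $\cG\Phi^*=0$ that is elliptic on each fibre. Then there is a reduction with $V=0$, in which $\Pi$ averages over the invariant probability measures of the fibres.
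\end{enumerate}
\end{proposition}

\subsection{The effective generators}

\begin{lemma}\label{lem:intertwine}
Let $\cA=\alpha^s(\cG+\cR)$ be a local series on $M$, with $\cR=O(\alpha^\kappa)$ and $\kappa>0$. Fix a reduction of $\cG$. There is a unique series $\cE$ with
\begin{equation}\label{eq:recursion}
\cE=\Phi^*+\cS\bigl(\cR\cE-\cE\,\Pi\cR\cE\bigr).
\end{equation}
It is local over $\Phi$. The series $\cA'=\alpha^s\,\Pi\cR\cE$ is local on $M'$, has order greater than $s$, and satisfies $\cA\cE=\cE\cA'$.
\end{lemma}

\begin{proof}
If two series differ by $O(\alpha^r)$, the corresponding right-hand sides of~\eqref{eq:recursion} differ by $O(\alpha^{r+\kappa})$. Iteration from $\Phi^*$ therefore fixes each truncation after finitely many steps and gives the unique solution. By (R2) each step preserves locality, and $\cB=\Pi\cR\cE$ is local. By (R1) we have $\Pi\cE=I$, so $\Pi(\cR\cE-\cE\cB)=0$. Applying $\cG$ to~\eqref{eq:recursion} now gives $\cG\cE=-\cR\cE+\cE\cB$.
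\end{proof}

\begin{definition}
A \emph{tower} of height $j$ starts from $M_0=\R^m$ and $\cA_0$. For $i=1,\dots,j$ we require that $\cA_{i-1}$ has finite order $s_{i-1}$, and we choose a reduction $(U_i,M_i,\Phi_i,V_i,\Pi_i,\cS_i)$ of its leading coefficient $\cG_{i-1}$. Lemma~\ref{lem:intertwine} then defines $\cE_i$ and the series $\cA_i$ on $M_i$. The order of $\cA_j$ is denoted by $s_j\in(s_{j-1},\infty]$.
\end{definition}

By Assumption~\ref{ass:loss} and Proposition~\ref{prop:reductions}(A), there is always a tower of height one with $M_1=\Gamma$.

Let $p_i=\Phi_i\circ\dots\circ\Phi_1$, with $p_0$ the identity. This map is defined on an open set $D_i\subset\R^m$ and is onto $M_i$. The $j$-th phase will take place on
\[
\Gamma_j=\{w\in D_j:\ V_i(p_{i-1}(w))=0\text{ for }1\le i\le j\}.
\]
If all reductions are attracting, then $\Gamma_j=M_j$ and $p_j$ is the identity there. The series $\cT_i=\cE_1\cdots\cE_i$ is local over $p_i$, has constant term $p_i^*$, and satisfies
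\begin{equation}\label{eq:tower}
\cA_0\cT_i=\cT_i\cA_i .
\end{equation}

\section{Main Results}

\subsection{Convergence in every phase}

Fix a tower of height $j\ge1$ and a finite exponent $s$ with $s_{j-1}<s\le s_j$. Let $\cG$ be the coefficient of $\alpha^s$ in $\cA_j$. Thus $\cG=0$ if $s<s_j$, and $\cG=\cG_j\ne0$ if $s=s_j$. Fix $w_0\in D_j$ and a compact neighbourhood $K\subset M_j$ of $p_j(w_0)$. Set
\[
\mu_\alpha=\alpha^s\inf\{k:w_k\notin p_j^{-1}(K)\},\qquad
W_\alpha(t)=w_{\lfloor(t\wedge\mu_\alpha)/\alpha^s\rfloor},\qquad
Y_\alpha=p_j(W_\alpha).
\]
The proof shows that $W_\alpha$ stays in $D_j$ on bounded intervals with probability tending to one. Outside $D_j$ we give $p_j$ an arbitrary fixed value.

\begin{theorem}[Main convergence theorem]\label{th:main}
The following hold as $\alpha\to0$.
\begin{enumerate}
\item[(i)] $\cG$ is a diffusion operator on $M_j$.
\item[(ii)] The pairs $(Y_\alpha,\mu_\alpha)$ are relatively compact in law, for the Skorokhod topology on paths and with $\mu_\alpha\in[0,\infty]$. In every limit $(Y,\mu)$ the path $Y$ is continuous and $\mu\ge\tau_K:=\inf\{t:Y(t)\notin K^\circ\}$. Up to $\tau_K$, the process $Y$ has the law of the diffusion generated by $\cG$ and started at $p_j(w_0)$. If this diffusion does not explode, then $p_j(w_{\lfloor t/\alpha^s\rfloor})$ converges to it in law, without stopping.
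\item[(iii)] For $0<\delta<T$ we have $\sup_{\delta\le t\le T\wedge\mu_\alpha}\dist(W_\alpha(t),\Gamma_j)\to0$ in probability. If all reductions are attracting, the same holds for $|W_\alpha(t)-Y_\alpha(t)|$.
\item[(iv)] For smooth $g$ on $\R^m$ and $\bar g=\Pi_j\cdots\Pi_1g$, we have $\int_0^{T\wedge\mu_\alpha}\bigl(g(W_\alpha)-\bar g(Y_\alpha)\bigr)dt\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}[The dichotomy]
For $s<s_j$ the limit is constant. So if $\cA_j=0$, the coordinate $p_j(w_k)$ is frozen for $\alpha^{-N}$ steps, for every $N$. Otherwise $\alpha^{-s_j}$ is the first scale with a non-zero generator. The case $j=1$ is Formal Theorem~A, and the cases $j\ge2$ are Formal Theorem~B. The coefficients of $\cA_j$ may contain derivatives of high order, but by (i) the first non-zero one never does.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: Small steps.}
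We replace every step of length greater than $\sqrt\alpha$ by zero. All moments of $\nabla_w\hat L$ are locally bounded, uniformly for small $\alpha$. Hence a replacement has probability $O(\alpha^N)$ for every $N$, locally uniformly in the position. By the Cauchy--Schwarz inequality the moments of a step change by equally little. Let $\mathcal P$ be the transition operator of the modified chain. Taylor's formula shows that, for each smooth $f$ on an open set,
\begin{equation}\label{eq:expansion}
\mathcal Pf-f\ \text{ has the expansion }\ \cA_0f .
\end{equation}

Let $\cF_k$ be the natural filtration. Call a family of stopping times $\tau$ \emph{admissible} for an open set $D$ if $\tau\le\alpha^{-N}$ for some $N$, and if $w_0$ and all $w_k$ with $k<\tau$ lie in a fixed compact subset of $D$. For small $\alpha$ the point $w_\tau$ then lies in a slightly larger compact subset. Up to an admissible time, the original and modified chains agree with probability tending to one. By~\eqref{eq:tau} below, it therefore suffices to treat the modified chain.

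We use three lemmas, which are proved after the theorem. The first is an approximate Dynkin formula whose main error is confined to the support of the test function.

\begin{lemma}[Dynkin formula]\label{lem:dynkin}
Let $0\le i\le j$, let $0<r\le s_i$ be finite, and let $\cG'$ be the coefficient of $\alpha^r$ in $\cA_i$. There is $\kappa>0$ with the following property. Let $f$ be smooth on an open set $O\subset M_i$, and let $\rho\le\tau$ be stopping times with $\tau$ admissible for $p_i^{-1}(O)$. Put $y_k=p_i(w_k)$ and $e_k=1\{y_k\in\supp f\}$. Then
\[
\Bigl|\E\Bigl[f(y_\tau)-f(y_\rho)-\alpha^r\!\!\sum_{\rho\le k<\tau}\!\cG'f(y_k)\Bigm|\cF_\rho\Bigr]\Bigr|
\le C\alpha^\kappa\,\E\Bigl[e_\rho+e_\tau+\alpha^r\!\!\sum_{\rho\le k<\tau}\!e_k\Bigm|\cF_\rho\Bigr]+C\alpha .
\]
The constant $C$ depends on the stopping times only through $N$ and the compact set.
\end{lemma}

\begin{lemma}[Barrier]\label{lem:barrier}
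Let $1\le i\le j$, $v_k=V_i(p_{i-1}(w_k))$ and $0\le a<b$. If $\rho\le\tau$ are stopping times and $\tau$ is admissible for $D_i$, then $\Prob(v_\rho\le a,\ v_\tau\ge b)\to0$.
\end{lemma}

\begin{lemma}[Confinement]\label{lem:confine}
Let $K\subset M_j$ be any compact set containing $p_j(w_0)$, and let $\nu$ be the first $k$ with $w_k\notin p_j^{-1}(K)$. There is a compact set $\hat K\subset D_j$ containing $w_0$ whose exit time $\hat\nu$ satisfies $\Prob(\hat\nu<\nu\wedge\alpha^{-N})\to0$ for every $N$.
\end{lemma}

Put $h=\alpha^s$, $y_k=p_j(w_k)$, $\tau=\nu\wedge\hat\nu\wedge\lfloor\alpha^{-s-1}\rfloor$ and $\tau_T=\tau\wedge\lfloor T/h\rfloor$. Then $\tau$ is admissible for $D_j$, and
\begin{equation}\label{eq:tau}
\Prob\bigl(\tau=\nu\wedge\lfloor\alpha^{-s-1}\rfloor\bigr)\to1 .
\end{equation}
Uniformly over stopping times $\rho\le\rho'\le\tau_T$, Lemma~\ref{lem:dynkin} gives
\begin{equation}\label{eq:mart}
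\E\Bigl[f(y_{\rho'})-f(y_\rho)-h\!\sum_{\rho\le k<\rho'}\!\cG f(y_k)\Bigm|\cF_\rho\Bigr]=o(1).
\end{equation}
Embed $M_j$ as a closed submanifold of a Euclidean space with coordinates $x^k$. Up to time $\tau$, the steps of $y_k$ are $O(\sqrt\alpha)$.

\medskip\noindent\emph{Step 2: Proof of (i).}
We claim that $\cG f(y)\ge0$ whenever $f$ has a local minimum at $y$. Suppose not. For this step only, take for $K$ a closed ball of radius $r$ about $y$ on which $f\ge f(y)$ and $\cG f\le-c<0$, and start the chain at a point of $p_j^{-1}(y)$. By~\eqref{eq:mart},
\[
-o(1)\le\E f(y_{\tau_1})-f(y)\le-c\,\E[h\tau_1]+o(1),
\]
so $\E[h\tau_1]\to0$. Applying~\eqref{eq:mart} to $|x-y|^2$ then gives $\E|y_{\tau_1}-y|^2\to0$. But by~\eqref{eq:tau}, with probability tending to one either $h\tau_1\ge\frac12$ or $|y_{\tau_1}-y|>r$. This contradiction proves the claim.

The claim gives $\cG1=0$. If $f=O(|x-y|^3)$, then $\varepsilon|x-y|^2\pm f$ has a local minimum at $y$ for each $\varepsilon>0$, so $\cG f(y)=0$. Some of the $x^k$ form a chart near $y$. Subtracting from a general $f$ its quadratic Taylor polynomial in this chart, we find $\cG=b\cdot\nabla+\frac12a:\nabla^2$, with the smooth coefficients
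\begin{equation}\label{eq:ab}
b^k=\cG x^k,\qquad a^{kl}=\cG(x^kx^l)-x^kb^l-x^lb^k .
\end{equation}
The claim, applied to squares of affine functions, shows that $a$ is positive semidefinite. This also holds when the indices in~\eqref{eq:ab} run over all ambient coordinates.

\medskip\noindent\emph{Step 3: Proof of (ii).}
Apply~\eqref{eq:mart} to the $x^k$ and to $|x|^2$. If $\rho'\le\rho+\delta/h+1$, we obtain $\E|y_{\rho'}-y_\rho|^2\le C\delta+o(1)$. By Aldous's criterion~\cite{Al}, bounded processes whose increments over vanishing intervals after stopping times tend to zero in probability are tight. Limits are continuous because the steps vanish.

Let $(Y,\mu)$ be a limit point. If $\mu<\infty$, then $Y(\mu)\notin K^\circ$, so $\mu\ge\tau_K$. Multiply~\eqref{eq:mart} by a bounded continuous function of the past and pass to the limit. This shows that $f(Y(t))-\int_0^{t\wedge\mu}\cG f(Y)\,dt'$ is a martingale for the filtration of $(Y(t),t\wedge\mu)$. Taking polynomials of degree at most two, we see that up to $\tau_K$ the process $Y$ is a weak solution of
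\[
dY=b(Y)\,dt+a(Y)^{1/2}\,dB .
\]
Extend $b$ and $a$ from $K$ to smooth compactly supported fields on the ambient space, keeping $a$ semidefinite. The square root of a semidefinite matrix field with bounded second derivatives is Lipschitz~\cite[Theorem~5.2.3]{SV}. So the law of the stopped solution is unique. Finally, $\limsup\Prob(\mu_\alpha\le T)\le\Prob(\tau_K\le T)$. If there is no explosion, this is small for large $K$.

\medskip\noindent\emph{Step 4: Proof of (iii).}
Fix $1\le i\le j$ and $a>0$, and let $v_k$ be as in Lemma~\ref{lem:barrier}. Let $\rho$ be the first time with $v_k\le a$, capped at $\tau_T$. By (R3) and compactness, $\cG_{i-1}V_i\le-c<0$ along the chain before $\rho$. Lemma~\ref{lem:dynkin} at level $i-1$, with $f=V_i$, gives
\[
(c-C\alpha^\kappa)\,\alpha^{s_{i-1}}\E\rho\le C .
\]
Since $s>s_{i-1}$, we get $\E[h\rho]\to0$. Apply Lemma~\ref{lem:barrier} to $\rho$ and the first later time with $v_k\ge2a$, capped at $\tau_T$. With probability tending to one, $v_k<2a$ whenever $\lfloor\delta/h\rfloor\le k\le\tau_T$. On a compact subset of $D_j$, smallness of all $V_i\circ p_{i-1}$ forces closeness to $\Gamma_j$. In the attracting case it also forces $|w-p_j(w)|$ to be small.

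\medskip\noindent\emph{Step 5: Proof of (iv).}
Put $g_0=g$ and $g_i=\Pi_ig_{i-1}$. By (R1),
\[
g-\bar g\circ p_j=-\sum_{i=1}^j(\cG_{i-1}\cS_ig_{i-1})\circ p_{i-1}\qquad\text{on }D_j .
\]
Let $z_k$ be the $i$-th summand at $w_k$, multiplied by $1\{k<\tau_T\}$. These variables are bounded. Lemma~\ref{lem:dynkin} at level $i-1$ gives
\[
\Bigl|\E\Bigl[h\sum_{k\ge l}z_k\Bigm|\cF_l\Bigr]\Bigr|\le C(\alpha^{s-s_{i-1}}+\alpha^\kappa)\qquad\text{for all }l .
\]
Therefore $\E(h\sum_kz_k)^2\le2\,\E\sum_lhz_l\,\E[h\sum_{k\ge l}z_k\mid\cF_l]\to0$.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:dynkin}]
Let $f_\alpha$ and $g_\alpha$ be the truncations of $\cT_if$ and $\cT_i\cA_if$ at $N+r+1$. By~\eqref{eq:tower} and~\eqref{eq:expansion}, we have $\mathcal Pf_\alpha-f_\alpha=g_\alpha+O(\alpha^{N+1})$ on compact sets. Optional stopping gives
\[
\E\Bigl[f_\alpha(w_\tau)-f_\alpha(w_\rho)-\sum_{\rho\le k<\tau}g_\alpha(w_k)\Bigm|\cF_\rho\Bigr]=O(\alpha).
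\]
Choose $\kappa>0$ such that $\cT_i-p_i^*$ and $\alpha^{-r}\cA_i-\cG'$ are $O(\alpha^\kappa)$. This choice does not depend on $f$ or $N$. Then $f_\alpha-f\circ p_i$ and $\alpha^{-r}g_\alpha-(\cG'f)\circ p_i$ are $O(\alpha^\kappa)$ on compact sets. By locality, both vanish outside $p_i^{-1}(\supp f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Use Lemma~\ref{lem:dynkin} at level $i-1$, with $r=s_{i-1}$. Choose an integer $n>N/\kappa$ and numbers $a<c_0<\dots<c_n=b$. Define
\[
q_l=\E\Bigl[1\{v_\rho\le a\}\Bigl(1\{v_\tau\ge c_l\}+\alpha^r\sum_{\rho\le k<\tau}1\{v_k\ge c_l\}\Bigr)\Bigr].
\]
For $l<n$ let $\chi$ be smooth, zero on $(-\infty,c_l]$, with $\chi'>0$ on $(c_l,\infty)$. Put $f=\chi\circ V_i$. By (R3), both $f$ and $-\cG_{i-1}f$ are non-negative. Both are bounded away from zero on compact subsets of $\{V_i\ge c_{l+1}\}$. Moreover $\supp f\subset\{V_i\ge c_l\}$, so the terms at time $\rho$ vanish on $\{v_\rho\le a\}$. The Dynkin formula thus gives
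\[
q_{l+1}\le C\alpha^\kappa q_l+C\alpha .
\]
Since $q_0\le1+\alpha^{-N}$, we obtain $q_n=O(\alpha^{n\kappa-N}+\alpha)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
We use induction on the height. For $j=0$ take $\hat K=K$. For $j\ge1$ let $v_k=V_j(p_{j-1}(w_k))$ and
\[
K'=\{x\in U_j:\ \Phi_j(x)\in K,\ V_j(x)\le v_0+1\}.
\]
This set is compact by (R3). Let $\hat K'\subset D_{j-1}$ be the set given by the induction hypothesis for $K'$, and put $\hat K=\hat K'\cap p_{j-1}^{-1}(K')$. This is a compact subset of $D_j$.

Suppose that $\hat\nu<\nu\wedge\alpha^{-N}$. Then either $v_{\hat\nu}>v_0+1$, or the chain has left $\hat K'$ strictly before leaving $p_{j-1}^{-1}(K')$. The first event has vanishing probability by Lemma~\ref{lem:barrier}, applied to the times $0$ and $\hat\nu\wedge\lfloor\alpha^{-N}\rfloor$. The second has vanishing probability by the induction hypothesis.
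\end{proof}

\subsection{Completeness in the presence of symmetry}

Symmetry is a common reason for a regularizer to have a manifold of minimizers. Among smooth functions invariant under a compact Lie group, those whose critical orbits are all non-degenerate are dense~\cite{Wa}. Once the iterates reach such an orbit of minimizers, the tower can be completed without further hypotheses.

\begin{theorem}[All polynomial time scales]\label{th:complete}
Let $\mathsf G$ be a compact group of orthogonal matrices such that $\hat L(g\,\cdot,\eta)$ and $\hat L(\cdot,\eta)$ have the same law for each $g\in\mathsf G$. Consider a tower of attracting reductions onto invariant manifolds, the last of which is a single orbit $M_j=\mathsf G/\mathsf K_j$. Then there are closed subgroups $\mathsf K_j\subset\dots\subset\mathsf K_J$, with $J\le j+\dim M_j$, and exponents
\[
s_j<\dots<s_J=\infty,
\]
such that the conclusions of Theorem~\ref{th:main} hold at each level $i=j,\dots,J$. Here $M_i=\mathsf G/\mathsf K_i$, the new maps $\Phi_i$ are the natural projections, $\Gamma_i=\Gamma_j$, the generators are invariant, and the test function in (iv) is a polynomial.
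\end{theorem}

For the trivial group this says that the iterates stay at a non-degenerate isolated minimizer of the regularizer on all later polynomial scales.

\begin{proof}
All operators in the tower commute with $\mathsf G$. Let $\mathsf F_j$ be the algebra of smooth functions on $M_j$ whose translates span a finite-dimensional space. By the Peter--Weyl theorem it is the direct sum of its isotypic components, these are finite-dimensional, and $\mathsf F_j$ contains the coordinates of an embedding of $M_j$. The coefficients of $\cA_j$ preserve each component.

If $s_j=\infty$ we are done. Otherwise $\cG_j$ is dissipative in the supremum norm, by the minimum principle of Step~2. Hence $e^{t\cG_j}$ is bounded for $t\ge0$ on each component, and
\[
\mathsf F_j=\ker\cG_j\oplus\operatorname{ran}\cG_j .
\]
Since $\cG_j1=0$, the range has mean zero for the invariant measure. If $\cG_jf=0$, then $\cG_j(f^2)\ge0$, and so $\cG_j(f^2)=0$. The kernel is therefore an invariant subalgebra.

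Let $\mathsf K_{j+1}$ be the closed group of all $k$ such that $f(gk\mathsf K_j)=f(g\mathsf K_j)$ for all $g\in\mathsf G$ and all $f$ in the kernel. The kernel separates the points of $M_{j+1}=\mathsf G/\mathsf K_{j+1}$, so it is dense in $C(M_{j+1})$ by the Stone--Weierstrass theorem. Projecting onto the isotypic components shows that it equals $\Phi_{j+1}^*\mathsf F_{j+1}$. If $\Phi_{j+1}$ were a covering, the kernel would realize every second-order Taylor polynomial at every point, forcing $\cG_j=0$. Hence $\dim M_{j+1}<\dim M_j$.

Let $\Pi_{j+1}$ be the projection onto the kernel. Let $\cS_{j+1}$ be $-\cG_j^{-1}$ on the range and zero on the kernel, and put $V_{j+1}=0$. Then (R1) and (R3) hold on these algebras, and~\eqref{eq:recursion} gives equivariant series satisfying~\eqref{eq:tower} at level $j+1$.

The new series need not be local. Lemma~\ref{lem:dynkin} therefore holds at the new level with $e_k$ replaced by $1$, by the same proof. This suffices. The support information was used only in Lemma~\ref{lem:barrier}, which is empty when $V=0$, and Lemma~\ref{lem:confine} follows from level $j$ with $K=M_j$. Steps 2, 3 and 5 use only test functions in the algebras $\mathsf F_i$ at the new levels. So Theorem~\ref{th:main} holds at level $j+1$ and the argument can be repeated. It stops because the dimension decreases.
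\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab} summarizes this section. We write $\Phi,\Pi,\cS$ for the attracting reduction onto $\Gamma$, $P$ for the orthogonal projection onto $T\Gamma$, and $H^\dagger$ for the pseudoinverse. We also write $\cA_0=\alpha(\cG_0+\cR)$, with $\cR=O(\alpha^\kappa)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcll}
\toprule
Setting & Phase & Number of steps & Limit\\
\midrule
Small noise & 1 & $1/(\alpha\sigma^2)$ & flow of $\Reg$, as in~\cite{SSP}\\
Unbiased noise & 1 & $\alpha^{-2}$ & diffusion, as in~\cite{LWA,SSP}\\
Minibatching & 1 & any power of $1/\alpha$ & constant\\
Proposition~\ref{prop:late} & 1 & $\alpha^{-l-2}$ & Brownian motion\\
Small noise & 2 & $1/(\alpha\sigma^4+\alpha^2\sigma^2)$ & generator from~\eqref{eq:second}\\
Label noise & 2 & $\alpha^{-3}$ & covariance~\eqref{eq:brackets}\\
Matrix factorization & 3 & any power of $1/\alpha$ & constant row space\\
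\bottomrule
\end{tabular}
\caption{The phases computed in Section~\ref{sec:examples}.}\label{tab}
\end{table}

Since $\cS\Phi^*=0$, the recursion~\eqref{eq:recursion} gives
\begin{equation}\label{eq:A1}
\cA_1=\alpha\,\Pi\cR\bigl(\Phi^*+\cS\cR\Phi^*+O(\alpha^{2\kappa})\bigr).
\end{equation}
On $\Gamma$ we have $\partial\phi_t=e^{-tH}$, so that $\partial\Phi=P$ and $\nabla\cS u=H^\dagger\nabla u$ there. Any function $\psi=g\circ\Phi$ satisfies $\nabla L\cdot\nabla\psi=0$. Differentiating this twice at a point of $\Gamma$ gives
\begin{equation}\label{eq:psi}
\nabla^2\psi[n,Hn]=-\tfrac12\nabla^3L[n,n,\nabla\psi]\qquad(n\in\R^m).
\end{equation}

By a \emph{non-degenerate manifold of minimizers} of a function on $\Gamma$ we mean a submanifold $\Gamma_2\subset\Gamma$ of critical points, of positive codimension, along which the Hessian is positive semidefinite with kernel $T\Gamma_2$. It gives an attracting reduction of the gradient flow. On $\Gamma_2$, the derivative of $p_2$ is the orthogonal projection $P_2$ onto $T\Gamma_2$.

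\subsection{The first phase}

Small noise is treated in~\eqref{eq:A1small} below. For Bernoulli dropout all moments $\mathsf m_l$ are $O(p)$ on $\Gamma$. So~\eqref{eq:A1} gives, at rate $\alpha p$, the gradient flow on $\Gamma$ of
\[
\partial_p\,\E\hat L(w,\eta)\big|_{p=0}=\sum_i\bigl(\hat L(w,-\mathrm e_i)-L(w)+\partial_{\eta_i}\hat L(w,0)\bigr).
\]
This extends the DropConnect formula of~\cite{SSP} to dropout in smooth networks of any depth.

For unbiased noise, $\cA_1f=\frac12\alpha^2\,\mathsf m_2:\nabla^2(f\circ\Phi)+O(\alpha^3)$, which is the known diffusion. For minibatching of non-negative sample losses, all $\mathsf m_l$ vanish on $\Gamma$. Then $\Pi\cR=0$ and $\cA_1=0$, in agreement with the convergence results of~\cite{Wo}. The next example shows that between these two cases the time scale can be arbitrarily long.

\begin{proposition}\label{prop:late}
Let $w=(u,v)\in\R^2$, let $l\ge2$ be an integer, and let $\hat L=\frac12v^2+v\eta_1+uv^l\eta_2$ with standard Gaussian $\eta$. Then $s_1=l+2$ and $\cG_1=2^{-l-1}(2l-1)!!\,\partial_u^2$.
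\end{proposition}

\begin{proof}
Give $v$ weight one and $\alpha$ weight two. Let $I_n$ consist of the series $\sum_k\alpha^kg_k$ with integer exponents in which $g_k$ is divisible by $v^{\max(n-2k,0)}$. The operators $\cG_0=-v\partial_v$, $\Phi^*\Pi$, $\cS$ and $\cR$ preserve $I_n$. By~\eqref{eq:A0}, $\cR-\frac\alpha2\partial_v^2$ maps $I_n$ into $I_{n+1}$.

For $f=f(u)$ we have $\cR f\in\frac\alpha2v^{2l}f''+I_{2l+3}$. Iterating~\eqref{eq:recursion} therefore gives $\cE f-f\in I_{2l+2}$ and $\cA_1=\alpha^{l+2}\cG+O(\alpha^{l+3})$ for some $\cG$. The part of weight $2l+2$ in $\alpha^{-1}\cA_0\cE f=\alpha^{-1}\cE\cA_1f$ reads
\[
\bigl(-v\partial_v+\tfrac\alpha2\partial_v^2\bigr)q+\tfrac\alpha2v^{2l}f''=\alpha^{l+1}\cG f,
\]
where $q$ is polynomial in $v$ and $\alpha$. Integrate in $v$ against the centred Gaussian of variance $\alpha/2$. The first term drops out, which gives the formula.
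\end{proof}

\subsection{Small noise after the regularizing flow}

Consider Remark~\ref{rem:noises}(a), with $\zeta$ symmetric and of identity covariance. Write
\[
\E\hat L(\cdot,\sigma\zeta)=L+\sigma^2\Reg+\sigma^4R+O(\sigma^6),\qquad
F=\nabla_w\nabla_\eta\hat L(\cdot,0),\qquad \varepsilon=\alpha+\sigma^2 .
\]

\begin{proposition}\label{prop:second}
Let $\Gamma_2$ be a non-degenerate manifold of minimizers of $\Reg|_\Gamma$. On $\Gamma_2$ put $\Reg_2=R-\frac12\nabla\Reg\cdot H^\dagger\nabla\Reg$. Then, with $\nabla_2$ the gradient on $\Gamma_2$,
\begin{equation}\label{eq:second}
\cA_2f=-\alpha\sigma^4\,\nabla_2\Reg_2\cdot\nabla_2f+\tfrac12\alpha^2\sigma^2\,FF^\top:\nabla^2(f\circ p_2)+O(\alpha\sigma^2\varepsilon^2).
\end{equation}
Hence Theorem~\ref{th:main} applies on the scale $1/(\alpha\sigma^2\varepsilon)$. The limit is generated by the first term if $\gamma<1$, by the second if $\gamma>1$, and by both if $\gamma=1$.
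\end{proposition}

\begin{proof}
Let $X=-\nabla\Reg\cdot\nabla$. From~\eqref{eq:A0}, and because $\nabla L=0$ on $\Gamma$,
\begin{align*}
\cR&=\sigma^2X+\tfrac\alpha2(\nabla L)^{\otimes2}:\nabla^2+O(\varepsilon^2),\\
\Pi\cR&=\sigma^2\,\Pi\bigl(X-\sigma^2\nabla R\cdot\nabla+\tfrac\alpha2FF^\top:\nabla^2+O(\varepsilon^2)\bigr).
\end{align*}
Let $\psi=g\circ\Phi$. The function $u=(\nabla L)^{\otimes2}:\nabla^2\psi$ has zero gradient on $\Gamma$, so $\Pi X\cS u=0$. With $n=H^\dagger\nabla\Reg$, formula~\eqref{eq:A1} becomes
\begin{equation}\label{eq:A1small}
\frac{\cA_1g}{\alpha\sigma^2}=-\nabla\Reg\cdot\nabla\psi+\sigma^2\bigl(n\cdot\nabla(\nabla\Reg\cdot\nabla\psi)-\nabla R\cdot\nabla\psi\bigr)+\tfrac\alpha2FF^\top:\nabla^2\psi+O(\varepsilon^2).
\end{equation}
The leading term is the gradient flow of~\cite{SSP}. By Lemma~\ref{lem:intertwine}, we obtain $\cA_2f$ up to the stated error by evaluating the next two terms on $\Gamma_2$, with $\psi=f\circ p_2$.

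On $\Gamma_2$ we have $\nabla\psi=\nabla_2f$ and $\nabla\Reg=Hn$. By~\eqref{eq:psi},
\[
n\cdot\nabla(\nabla\Reg\cdot\nabla\psi)=\nabla^2\Reg[n,\nabla_2f]-\tfrac12\nabla^3L[n,n,\nabla_2f].
\]
This is the derivative along $\nabla_2f$ of $\nabla\Reg\cdot n-\frac12n\cdot Hn=\frac12\nabla\Reg\cdot H^\dagger\nabla\Reg$. Indeed, the derivative of $n$ is multiplied by $\nabla\Reg-Hn=0$.
\end{proof}

\begin{example}[Weight noise]
Let $\hat L=L(w+\eta)$ with Gaussian $\eta$. Then $\Reg=\frac12\Delta L$, $R=\frac18\Delta^2L$ and $F=H$. Apply~\eqref{eq:psi} to the eigenvectors of $H$. The second phase is then the gradient flow on $\Gamma_2$ of
\[
\frac\theta8\tr H^2+\frac{1-\theta}8\bigl(\Delta^2L-\nabla\Delta L\cdot H^\dagger\nabla\Delta L\bigr),\qquad\theta=\lim\frac{\alpha}{\alpha+\sigma^2}.
\]
\end{example}

\subsection{Label noise}

Let $\hat L=\frac12|r(w)-\eta|^2$, where $r:\R^m\to\R^d$ is smooth with surjective derivative on $\Gamma$. Let $\eta\sim\mathcal N(0,\sigma^2I)$ with fixed $\sigma>0$, and put $X_i=\nabla r_i$. At a given $y\in\Gamma$ we may rotate $\R^d$ so that the vectors $X_i(y)$ are orthogonal. The numbers $\lambda_i=|X_i(y)|^2$ are then the non-zero eigenvalues of $H(y)$.

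\begin{proposition}\label{prop:label}
Let $\Gamma_2$ be a non-degenerate manifold of minimizers of $\Delta L|_\Gamma$. Then $s_1=2$, and $\cG_1$ generates the gradient flow of $\frac{\sigma^2}4\Delta L$ on $\Gamma$, as in~\cite{LWA}. Moreover $s_2\ge3$, and on the scale $\alpha^{-3}$ the limit is a diffusion on $\Gamma_2$ whose covariance at $y$ is
\begin{equation}\label{eq:brackets}
\frac{\sigma^4}2\sum_{i<k}\frac{\bigl(P_2[X_i,X_k](y)\bigr)^{\otimes2}}{\lambda_i+\lambda_k}.
\end{equation}
\end{proposition}

Thus the second phase is a deterministic flow exactly when all the brackets are normal to $\Gamma_2$.

\begin{proof}
Let $\cR_1=\frac12\bigl((\nabla L)^{\otimes2}+\sigma^2\sum_iX_i^{\otimes2}\bigr):\nabla^2$. Since $\mathsf m_3=0$ on $\Gamma$, formula~\eqref{eq:A1} gives
\[
\cA_1=\alpha^2\,\Pi\cR_1\Phi^*+\alpha^3\cB+O(\alpha^4),\qquad\cB=\Pi\cR_1\cS\cR_1\Phi^* .
\]
On $\Gamma$ we have $\cR_1=\frac{\sigma^2}2H:\nabla^2$. Summing~\eqref{eq:psi} over an orthonormal basis identifies $\cG_1$. Lemma~\ref{lem:intertwine} then gives $\cA_2=\alpha^3\Pi_2\cB\Phi_2^*+O(\alpha^4)$.

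To compute $\cB g$, extend $g$ off $\Gamma$ and view $\Phi$ as $\R^m$-valued. Since $\partial\Phi[\nabla L]=0$,
\[
\cR_1(g\circ\Phi)=q:(\nabla^2g)\circ\Phi+(\cR_1\Phi)\cdot(\nabla g)\circ\Phi,\qquad q=\frac{\sigma^2}2\sum_i(X_i\Phi)^{\otimes2}.
\]
The operator $\cS$ commutes with multiplication by functions of $\Phi$. On $\Gamma$ we have $\cS u=0$ for every $u$, and $X_i\Phi=PX_i=0$. By the product rule, the second-order part of $\cB$ is therefore $(\Pi\cR_1\cS q):\nabla^2$. Both $q$ and its gradient vanish on $\Gamma$, so differentiating~\eqref{eq:S} twice gives
\[
\Pi\cR_1\cS q=\frac{\sigma^2}2\sum_k\int_0^\infty e^{-2\lambda_kt}\,\nabla^2q[X_k,X_k]\,dt=\frac{\sigma^4}4\sum_{i,k}\frac{(X_kX_i\Phi)^{\otimes2}}{\lambda_k}\qquad\text{at }y .
\]
Apply $X_iX_k$ to the identity $\sum_lr_lX_l\Phi=0$. At $y$ this gives $\lambda_iX_kX_i\Phi+\lambda_kX_iX_k\Phi=0$. Also $X_kX_i\Phi-X_iX_k\Phi=P[X_k,X_i]$. Hence
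\[
X_kX_i\Phi=\frac{\lambda_k}{\lambda_i+\lambda_k}\,P[X_k,X_i].
\]
Insert this, combine the terms $(i,k)$ and $(k,i)$, and project by $\partial\Phi_2$. The covariance is twice the resulting coefficient of $\nabla^2$, which is~\eqref{eq:brackets}.
\end{proof}

\subsection{Matrix factorization}

Apply label noise to the residual $AB^\top-\Sigma$, where $A,B\in\R^{n\times\ell}$, $\ell\ge n\ge2$, and $\Sigma=\operatorname{diag}(d_1,\dots,d_n)$ is positive definite. Any invertible target reduces to this one by its singular value decomposition. Let
\[
\Gamma=\{AB^\top=\Sigma\},\qquad\Gamma_2=\{A=B=\Sigma^{1/2}O:\ OO^\top=I_n\}.
\]
Put $\Omega_{ab}=\mathrm e_a\mathrm e_b^\top-\mathrm e_b\mathrm e_a^\top$, and let $Z_{ab}$ be the vector field $O\mapsto\Omega_{ab}O$ on $\Gamma_2$.

\begin{proposition}\label{prop:MF}
There is a tower with $M_1=\Gamma$, $M_2=\Gamma_2$ and $M_3$ the manifold of oriented $n$-planes in $\R^\ell$, in which $\Phi_3(O)$ is the oriented row space of $O$. The set $D_3$ is the whole basin of $\Gamma$. The exponents are $s_1=2$, $s_2=3$ and $s_3=\infty$, and
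\begin{equation}\label{eq:rotation}
\cG_2=\frac{\sigma^4}2\sum_{a<b}\frac{d_ad_b}{(d_a+d_b)^2}\Bigl(\sum_{c=1}^n\frac1{d_a+d_b+2d_c}\Bigr)Z_{ab}^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{First phase.}
The gradient of $E:AB^\top$ is $X_E=(EB,E^\top A)$. On $\Gamma$ the map $E\mapsto X_E$ is injective, so Assumption~\ref{ass:loss} holds. There
\[
\Delta L=n(|A|^2+|B|^2)=n(2\tr\Sigma+|A-B|^2).
\]
At a critical point on $\Gamma$ we have $(A,B)=X_E$ for some $E$, whence $A^\top A=B^\top B$. Then $(AA^\top)^2=(BB^\top)^2=\Sigma^2$, which gives $|A-B|^2=0$. So the critical set is $\Gamma_2$. The Hessian there is $2n|\dot A-\dot B|^2$, and its kernel in $T\Gamma$ is $T\Gamma_2$. Since $\Delta L|_\Gamma$ is coercive, the basin of $\Gamma_2$ is all of $\Gamma$.

\emph{Second phase.}
On $\Gamma_2$ the vectors $X_E$ with $E=\mathrm e_a\mathrm e_c^\top$ are orthogonal, with squared length $d_a+d_c$. The brackets are
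\[
[X_E,X_{E'}]=\bigl((E'E^\top-EE'^\top)A,\ (E'^\top E-E^\top E')B\bigr).
\]
For $a<b$, the index pairs $(a,c),(b,c)$ give $\pm(\Omega_{ab}A,0)$, and the pairs $(c,a),(c,b)$ give $\pm(0,\Omega_{ab}B)$. All other brackets vanish.

The $Z_{ab}$ are orthogonal, with squared length $2(d_a+d_b)$. Their orthogonal complement in $T\Gamma_2$ consists of the directions with $\dot OO^\top=0$. Each bracket above is orthogonal to that complement and to the other $Z$'s, and its inner product with $Z_{ab}$ is $\pm2\sqrt{d_ad_b}$. Its projection is thus $\pm\sqrt{d_ad_b}\,(d_a+d_b)^{-1}Z_{ab}$. By~\eqref{eq:brackets}, the coefficient of $\alpha^3$ in $\cA_2$ differs from the right-hand side of~\eqref{eq:rotation} by a vector field.

Both operators are invariant under $O\mapsto DOQ$, for diagonal sign matrices $D$ and orthogonal $Q$, because $(A,B)\mapsto(DAQ,DBQ)$ preserves the law of $\hat L$. The choices $Q=\operatorname{diag}(D,\pm I)$ fix the point $O=(I,0)$, and send a tangent vector $(\Omega,C)$ to $(D\Omega D,\pm DC)$. Since $\Omega$ is antisymmetric, only the zero vector is fixed by all of them. By transitivity the vector field vanishes everywhere. This proves~\eqref{eq:rotation} and $s_2=3$.

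\emph{Later times.}
The operator $\cG_2$ acts along the orbits of the free left action of $SO(n)$ and is elliptic on them. Proposition~\ref{prop:reductions}(B) gives the third reduction. Suppose that $s_3<\infty$, and start at any point of $\Gamma_2$. Each step of~\eqref{eq:NGD} replaces the rows of $A$ and $B$ by linear combinations of these rows, so they stay in the initial $n$-plane. By Theorem~\ref{th:main}(ii) and (iii), the diffusion generated by $\cG_3$ is constant from every starting point. Then $\cG_3=0$, a contradiction.
\end{proof}

\section{Discussion and outlook}

\subsection{Phases that do not settle}

The first phase on $\Gamma$ needs only Assumptions~\ref{ass:loss} and~\ref{ass:noise}. Outside the setting of Theorem~\ref{th:complete}, each further phase needs a reduction of the preceding one. We make no claim about what follows a flow towards degenerate minimizers, or a diffusion that is recurrent on non-compact fibres.

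\subsection{Longer times}

The alternative $\cA_j=0$ excludes motion on polynomial scales only. Rare transitions between different local minimizers of a regularizer are invisible to the series. For analytic data and bounded noise, one may ask whether $\cA_j=0$ implies that $p_j(w_k)$ is frozen for $\exp(\alpha^{-c})$ steps, for some $c>0$. We leave this open.

\appendix
\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:reductions}]
(A) Smoothness of limit maps is classical~\cite{Fa}. We include the estimate that we need. Near a point of $M'$ choose coordinates $(u,v)$ with $M'=\{v=0\}$. The flow then reads $\dot u=A(u,v)v$, $\dot v=B(u,v)v$. After a linear change of $v$ and on a small chart, we have $z\cdot Bz\le-2c|z|^2$ for all $z$, with $c>0$. Orbits that start in a smaller neighbourhood stay in the chart and satisfy $|v|+|\dot u|=O(e^{-ct})$. In particular $U$ is open.

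Let $\xi=(\xi_u,\xi_v)$ be a derivative of order $l\ge1$ of the flow with respect to the initial point. Assume that the derivatives of lower order are bounded and that their $v$-components are $O(e^{-ct})$. By the Leibniz rule,
\[
\dot\xi_u=A\xi_v+O\bigl(e^{-ct}(1+|\xi|)\bigr),\qquad
\dot\xi_v=B\xi_v+O\bigl(e^{-ct}(1+|\xi|)\bigr).
\]
For $\Lambda\ge1+\sup|A|/(2c)$, Gronwall's inequality bounds $|\xi_u|+\Lambda|\xi_v|$. The second equation then gives $\xi_v=O(e^{-ct})$, and the first gives $\dot\xi_u=O(e^{-ct})$. By induction all derivatives converge exponentially. Composition with a finite-time flow extends this to $U$. So~\eqref{eq:S} defines smooth functions, and (R1) and (R2) follow from $\Phi\circ\phi_t=\Phi$.

For (R3), give $U$ a complete Riemannian metric with distance $d$. The set $M'$ is closed in $U$, since it is the fixed-point set of $\Phi$. Choose a smooth $g\ge0$ that vanishes exactly on $M'$ and is at least the length of the vector $\cG$ wherever $d(x,\Phi(x))\ge1$. Put $V=\cS g$. Then $\cG V=-g$ and $\{V=0\}=M'$. Until the orbit of $x$ comes within distance one of $\Phi(x)$, its length is at most $V(x)$. Hence $d(x,\Phi(x))\le V(x)+1$, and $(\Phi,V)$ is proper.

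(B) Apply $\cG\Phi^*=0$ to the coordinates of $M'$ and their products. Since the covariance is semidefinite, it follows that $\cG$ differentiates only along the fibres. By Ehresmann's theorem a proper submersion is locally a product. So we have a smooth family of elliptic operators $\cG_y$ on a compact connected manifold. Consider the map
\[
(u,c)\mapsto\Bigl(c-\cG_yu,\ \int u\Bigr),\qquad C^{l+2,1/2}\times\R\to C^{l,1/2}\times\R,
\]
where the integral is for a fixed smooth positive density. By Schauder theory it is Fredholm of index zero, and by the strong maximum principle it is injective. It is thus invertible for every $l$, with an inverse that depends smoothly on $y$. For smooth $g$, we can therefore write $g=\Phi^*c-\cG u$ with smooth $c$ and $u$. Here $c$ is unique, and is the average of $g$ for the invariant measure of the fibre, while $u$ is unique up to a function of $y$. The maps $\Pi g=c$ and $\cS g=u-\Phi^*\Pi u$ are globally defined and satisfy (R1) and (R2). Condition (R3) holds with $V=0$.
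\end{proof}

\end{document}
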